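# Sparsity Bounds for Packetized Predictive Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\ell^1/\ell^2$ packetized predictive control, each packet carries $N$ tentative plant inputs, and an $\ell^1$ penalty is meant to make most of them zero. We ask how many remain nonzero as $N$ grows. The number stays bounded if the plant has no eigenvalue on the unit circle. It is $o(N)$ if such eigenvalues are semisimple, and it can be proportional to $N$ otherwise. Our main result concerns plants with one undamped oscillation of irrational frequency $\theta/\pi$. For every choice of weights, we determine the worst-case number of nonzero entries from the continued fraction of $\theta/\pi$, up to constants and an additive logarithm. Its growth exponent is $(\nu-2)/(\nu+1)$, where $\nu$ is the irrationality exponent of $\theta/\pi$. The rate $o(N)$ cannot be improved, even for second-order plants.

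## 1. Introduction

An $\ell^1$ penalty is the usual convex device for making a vector sparse. In compressed sensing the resulting sparsity can be quantified, because there are few measurements or because a sparse signal is known to exist. Neither reason is available in predictive control. There the least-squares term has full column rank, and no sparse signal is being recovered.

Nagahara and Quevedo [1] introduced such a penalty into packetized predictive control (PPC). In PPC, a less reliable network calls for a longer horizon $N$, and hence for longer packets. Sparsity is meant to offset this growth. For the $\ell^1/\ell^2$ design, [1] and its sequel [2] prove practical stability and identify a neighbourhood of the origin on which the packet vanishes. Outside that neighbourhood, their evidence for sparsity is numerical.

We ask how the largest number $\sigma_N$ of nonzero entries in a packet, over a ball of plant states, grows with $N$. The answer depends on the eigenvalues that lie on the unit circle.

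| Eigenvalues on the unit circle | Growth of $\sigma_N$ | Reference |
|---|---|---|
| none | $O(1)$ | Theorem 1 |
| semisimple roots of unity | $O(\log N)$, attained | Theorem 2, Example 1 |
| semisimple | $o(N)$, with no better general rate | Theorem 2, Corollary 1 |
| one simple pair, irrational frequency | a sum of partial quotients | Theorem 3 |
| Jordan blocks allowed | can be proportional to $N$ | Example 2 |

The closest earlier result that we know is due to Oishi, Iwata and Nagahara [3]. For a pure $\ell^1$ cost, they show that the optimal input vanishes after a time independent of the horizon. They either exclude eigenvalues on the unit circle or move them by an exponential weight. Theorem 1 is a counterpart of their result for the $\ell^1/\ell^2$ cost, and the rest of this paper treats the excluded spectra. Other related work concerns $\ell^1$-regularized predictive control [4], idle and deadbeat solutions for $\ell^1$ objectives [5], bounded support in a continuous-time problem [6], and the number of switchings in time-optimal control of oscillators [7]. We are not aware of earlier growth rates for $\sigma_N$ in the presence of undamped modes.

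Two classical ideas guide our proofs. We view the dual solution as a taut string, as is done in total variation regression [8]. We also bound the size of each impulse by the curvature of the obstacle that the string touches, as in the Lewy–Stampacchia inequality [9].

Section 2 fixes the setting, and Section 3 gives the optimality conditions. Section 4 proves the general upper bounds. Section 5 treats one undamped oscillation. Section 6 contains two examples, and Section 7 concludes.

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\|x\|_P^2=x^\top Px$, and $\|U\|_0$ counts the nonzero entries of $U$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants $c,C>0$ may depend on the plant, the weights and the radius $R$ below. They never depend on $N$, on the state or on a time index. All $o(1)$ terms are uniform in the same sense.

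## 2. Packetized Predictive Networked Control

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R,$$
with $(A,B)$ reachable. Given the current state $x$, the controller transmits the minimizer $U(x)=[u_0,\dots,u_{N-1}]^\top$ of
$$J(U,x)=\|x_N\|_P^2+\sum_{i=0}^{N-1}\bigl(\|x_i\|_Q^2+\mu|u_i|\bigr),\qquad x_0=x,\quad x_{i+1}=Ax_i+Bu_i .$$
The weights $P>0$, $Q>0$ and $\mu>0$ are arbitrary but fixed. For instance, $P$ may be the Riccati solution used in [1]. Since $J$ is strongly convex in $U$, the packet $U(x)$ is unique, and it is a continuous odd function of $x$.

During dropouts the actuator plays out the last packet it received, so $N$ must exceed the longest burst of losses. The packet itself depends only on the state, and dropouts play no further role here.

We call an index $i$ *active* if $u_i\ne0$. Let $T=T_N(x)$ be the last active index, with $T=-1$ if there is none. Thus $\|U(x)\|_0\le T+1$. For a fixed $R>0$, we study
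$$\sigma_N\triangleq\max_{\|x\|\le R}\|U(x)\|_0 .$$

Multiplying $x$ and $\mu$ by the same positive factor multiplies $U(x)$ by that factor. Since $R$ is arbitrary, we may take $\mu=2$, change state coordinates and rescale the input. Except in Lemma 1 and Theorem 1, we assume that $\|x\|\le R$ and that $N$ is large.

## 3. Optimality Conditions for the Control Packets

Define
$$p_N=Px_N,\qquad p_i=Qx_i+A^\top p_{i+1},\qquad s_i=B^\top p_{i+1}.$$
By convexity, a packet is optimal if and only if
$$|s_i|\le1,\qquad s_iu_i=-|u_i|,\qquad 0\le i<N. \tag{1}$$
For the optimal packet, telescoping gives
$$W_i\triangleq p_i^\top x_i=\|x_N\|_P^2+\sum_{j=i}^{N-1}\bigl(\|x_j\|_Q^2+|u_j|\bigr). \tag{2}$$

**Lemma 1 (Decay of the remaining cost).** With constants independent of $x\in\mathbb R^n$, we have $\|p_i\|\lesssim1+\|x_i\|$, and there is $i_0\lesssim1+\log^+\|x\|$ such that $W_i\lesssim(1+i-i_0)^{-1}$ for $i_0\le i\le N$. In particular, for $\|x\|\le R$,
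$$\|x_i\|+\|p_i\|\lesssim1,\qquad W_i\lesssim\min\{\|x_i\|,\,1/(i+1)\}. \tag{3}$$

**Proof.** Let $V$ be the value function for the horizon $N-i$. A deadbeat input, truncated if $N-i<n$, gives $0\le V(e)\lesssim\|e\|+\|e\|^2$, uniformly in the horizon.

By (1), the vector $(0,2p_i)$ is a subgradient of the cost for this horizon at $((u_i,\dots,u_{N-1}),x_i)$. Hence $V(x_i+e)\ge2p_i^\top e$. Taking $e$ parallel to $p_i$ and of length $1+\|x_i\|$ proves the first claim.

It follows that $W_i\lesssim\|x_i\|+\|x_i\|^2$, and therefore
$$W_i-W_{i+1}\gtrsim\|x_i\|^2\gtrsim\min\{W_i,W_i^2\}.$$
So $W_i$ decreases geometrically until it is at most $1$. After that, $1/W_i$ grows by at least a constant at each step. Finally, $\|x_i\|^2\lesssim W_i$, which gives (3). $\square$

We also use a standard estimate. Suppose that $F$ has no eigenvalue on the unit circle and that $e_{i+1}=Fe_i+f_i$ for $a\le i<b$. Solving the stable part forward and the unstable part backward gives, for some $\rho\in(0,1)$,
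$$\|e_i\|\lesssim\rho^{i-a}\|e_a\|+\rho^{b-i}\|e_b\|+\sum_j\rho^{|i-j|}\|f_j\|. \tag{4}$$
The same bound holds for the recursion $e_i=Fe_{i+1}+f_i$.

## 4. Sparsity Analysis of $\ell^1/\ell^2$ PPC

**Theorem 1 (No undamped modes).** If $A$ has no eigenvalue on the unit circle, then
$$T_N(x)\le C\bigl(1+\log^+(\|x\|/\mu)\bigr)$$
for all $N$, $x$ and $\mu$, where $C$ depends only on $A,B,P,Q$.

**Proof.** Take $\mu=2$. We may assume $i_0<N$. By Lemma 1, $\|p_{i_0}\|\lesssim1$ and $\|x_i\|\lesssim(1+i-i_0)^{-1/2}$ for $i\ge i_0$. Applying (4) to $p_i$ gives $\|p_i\|\lesssim(1+i-i_0)^{-1/2}$. Hence $|s_i|<1$, and so $u_i=0$, for $i\ge i_0+C$. $\square$

In the rest of Sections 4 and 5 we make the following assumption.

**Assumption 1 (Undamped modes).** $A$ has eigenvalues on the unit circle, and all of them are semisimple. $\square$

Write $A=\operatorname{diag}(A_c,A_h)$ and $x=(x^c,x^h)$, where $A_c$ carries the eigenvalues on the unit circle. The Cesàro mean of the matrices $(A_c^j)^\top Q_{cc}A_c^j$ exists, is positive definite and is invariant under $A_c$. We choose coordinates in which this mean is $I$, so that $A_c$ is orthogonal. We also scale the input so that $\|B_c\|=1$.

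In the frame that rotates with $A_c$, put
$$z_i=A_c^{-i}x_i^c,\qquad b_i=A_c^{-i-1}B_c,\qquad \xi_i=\sum_{j=i+1}^Nz_j .$$
Then
$$\xi_{i-1}-\xi_i=z_i,\qquad \xi_{i-1}-2\xi_i+\xi_{i+1}=z_i-z_{i+1}=-u_ib_i. \tag{5}$$
Thus $\xi$ is a polygonal path, and its corners are the active indices.

For $\rho\in(0,1)$, we measure errors by
$$w_i=\frac1N+\sum_{j\ge i}|u_j|,\qquad v_i=\rho^i+\sum_j\rho^{|i-j|}|u_j|,\qquad E_i=w_i+\rho^i+\sum_{j<i}\rho^{i-j}|u_j| .$$
The sequences $w$ and $E$ are nonincreasing. The definitions, (2) and (3) give, for $i\le N$,
$$\frac1N\le w_i\le E_i\le w_i+v_i,\qquad \sum_{j\ge i}v_j\lesssim E_i\lesssim\frac1{i+1}. \tag{6}$$

**Lemma 2 (Reduction to the undamped modes).** There is a constant $\rho\in(0,1)$, and there are vectors $y_i$, with the following properties.

(a) $\|\xi_i\|\lesssim1$, $\ \|z_i\|+\|y_i\|\lesssim w_i$, $\ \|y_{i-1}-y_i\|\lesssim|u_i|$, and $w_i\lesssim\|z_i\|+v_i+1/N$.

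(b) $s_i=\langle b_i,\xi_i\rangle+O(E_i)$ for $i<N$, and $s_i=\langle b_i,\xi_i+y_i\rangle+O(v_i)$ for $i\le N/2$.

(c) If $x_0^h=0$, then $W_0=\langle\xi_0,z_0\rangle+O(w_0^2)$.

**Proof.** There is a matrix $M$ with $M_{hh}=0$ such that
$$Q-M+A^\top MA=\operatorname{diag}(I,Q_{hh}).$$
The off-diagonal block equations are solvable because no product of an eigenvalue of $A_c$ with one of $A_h$ equals $1$. For the $cc$ block, the map $X\mapsto A_c^\top XA_c$ is orthogonal. Hence the range of $X\mapsto X-A_c^\top XA_c$ consists of the matrices with Cesàro mean zero, and $Q_{cc}-I$ is one of them.

The vector $\tilde p_i=p_i-Mx_i$ then satisfies
$$\tilde p_i=A^\top\tilde p_{i+1}+\operatorname{diag}(I,Q_{hh})x_i+A^\top MBu_i. \tag{7}$$
Apply (4) first to $x^h$ and then to $\tilde p^h$. After increasing $\rho$, we obtain
$$\|x_i^h\|+\|\tilde p_i^h\|\lesssim v_i+\rho^{N-i}\|x_N\|. \tag{8}$$
The first block of (7) gives
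$$A_c^{-i-1}\tilde p^c_{i+1}=\xi_i+y_i',\qquad \|y'_{N-1}\|\lesssim\|x_N\|,\qquad\|y'_{i-1}-y'_i\|\lesssim|u_i|. \tag{9}$$

We next show that $\|x_N\|\lesssim1/N$. By (2) and (3), $\sum_{j\ge N/4}|u_j|\lesssim1/N$, and some $j\ge N/4$ has $\|x_j\|\lesssim1/N$. Hence $\|z_i\|+v_i\lesssim1/N$ for $i\ge N/2$. For these $i$, (8) and (9) give
$$\|x_i\|\lesssim\frac1N+\rho^{N-i}\|x_N\|,\qquad\|p_i\|\lesssim\|x_N\|+\frac{N-i+1}N .$$
Put $X=N\|x_N\|$. For $1\le L\le N/2$ we get
$$X^2\lesssim N^2W_{N-L}\lesssim(1+\rho^LX)(X+L).$$
Taking $L$ to be a large constant yields $X\lesssim1$.

Finally, $s_i=B^\top\tilde p_{i+1}+B^\top Mx_{i+1}$. Since $(A_c,B_c)$ is reachable, the $c$-component of $M^\top B$ equals $f(A_c)B_c$ for a polynomial $f$. With $y_i=y_i'+f(A_c)^\top z_{i+1}$, we obtain
$$s_i=\langle b_i,\xi_i+y_i\rangle+O\bigl(v_i+\rho^{N-i}/N\bigr).$$
Part (a) follows from (3), (8), (9) and $w_i\le W_i+1/N$. Part (b) follows from the last display. Part (c) follows from $p_0^c=\xi_0+O(w_0)$ when $x_0^h=0$. $\square$

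By (1) and Lemma 2(b), the path $\xi$ almost stays within the slabs $|\langle b_i,\cdot\rangle|\le1$. Their intersection over $i\in\mathbb Z$ is the unit ball of
$$\|\xi\|_*\triangleq\sup_{j\in\mathbb Z}|\langle b_j,\xi\rangle|\le\|\xi\|,$$
which is a norm by reachability. For $1\le t\le N/2$ and $t\le i\le N$, put
$$\kappa_t=\max\{\|\xi_t\|_*-1,0\},\qquad\bar\xi_i=\frac{N-i}{N-t}\cdot\frac{\xi_t}{1+\kappa_t},\qquad e_i=\xi_i-\bar\xi_i .$$

**Lemma 3 (Comparison with a straight line).** We have
$$\|e_i\|^2\lesssim\kappa_t^2+\frac1t,\qquad\sum_{j=t}^{N-1}\|e_j-e_{j+1}\|^2\lesssim E_t(\kappa_t+E_t).$$
Moreover, $\kappa_t=o(1)$ as $t\to\infty$. If $A_c$ has finite order, then $\kappa_t\lesssim E_t$.

**Proof.** Since $\|\bar\xi_i\|_*\le1$, relations (1), (5) and Lemma 2(b) give, for $t<i<N$,
$$\langle e_i,\,e_{i-1}-2e_i+e_{i+1}\rangle=-u_i\langle b_i,\xi_i\rangle+u_i\langle b_i,\bar\xi_i\rangle\ge-CE_i|u_i| .$$
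Summing by parts and using $e_N=0$, we get
$$\langle e_i,e_i-e_{i+1}\rangle\ge\sum_{j=i}^{N-1}\|e_j-e_{j+1}\|^2-CE_i^2,\qquad t\le i<N .$$
At $i=t$ this proves the second inequality, because $\|e_t\|\lesssim\kappa_t$ and $\|e_t-e_{t+1}\|\lesssim E_t$. It also gives $\|e_{i+1}\|^2\le\|e_i\|^2+CE_i^2$. Together with (6), this proves the first inequality.

Since $A_c$ is orthogonal, any $L$ consecutive vectors $b_j$ form an $\omega(L)$-net of the whole orbit, where $\omega(L)\to0$. If $A_c^L=I$, we can take $\omega(L)=0$. For $t\le j<t+L\le N$, Lemma 2 gives $|\langle b_j,\xi_t\rangle|\le1+CLE_t$. Hence $\kappa_t\lesssim\omega(L)+LE_t$. Now take $L=\lceil\sqrt t\,\rceil$, or let $L$ be the order of $A_c$. $\square$

**Theorem 2 (Vanishing density).** Under Assumption 1,
$$\max_{\|x\|\le R}T_N(x)=o(N).$$
If all eigenvalues on the unit circle are roots of unity, this maximum is $O(\log N)$. The same bounds hold for $\sigma_N$.

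**Proof.** If $i>t$ is active, then $1-CE_t\le\|\xi_i\|_*\le1-(i-t)/N+\|e_i\|$. Thus
$$i-t\lesssim N\,(E_t+\|e_i\|). \tag{10}$$
With $t=\lfloor\sqrt N\rfloor$, Lemma 3 gives $i=o(N)$.

Now let $A_c$ have finite order. Then $\sum_{j\ge t}\|e_j-e_{j+1}\|^2\lesssim E_t^2$, and $e_j-e_{j+1}=z_{j+1}+O(1/N)$. By (6), Lemma 2(a) and the Cauchy–Schwarz inequality,
$$LE_{t+L}\le\sum_{j=t+1}^{t+L}E_j\lesssim\sum_{j=t+1}^{t+L}\Bigl(\|z_j\|+v_j+\frac1N\Bigr)\lesssim\sqrt L\,E_t+\frac LN .$$
For a large constant $L$, this gives $E_{t+L}\le E_t/2+C/N$. Hence $E_t\lesssim1/N$ for some $t=O(\log N)$.

For this $t$ we have $\|e_i\|\lesssim(1+\sqrt{i-t})/N$. Then (10) reads $i-t\lesssim1+\sqrt{i-t}$, so $i-t\lesssim1$. $\square$

## 5. Sparsity Analysis for an Undamped Oscillation

**Assumption 2 (One oscillation).** The only eigenvalues of $A$ on the unit circle are a simple pair with arguments $\pm\theta$, where $\theta/\pi\in(0,1)$ is irrational. $\square$

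The plant may have any number of further stable or unstable modes. Write $\theta/\pi=[0;a_1,a_2,\dots]$, with denominators $q_0=1$, $q_1=a_1$ and $q_{k+1}=a_{k+1}q_k+q_{k-1}$. We will show that $\sigma_N$ is governed by
$$D_\theta(X)\triangleq\sum_{k\ge0:\ q_k^2q_{k+1}\le X}a_{k+1}.$$

Let $|\varphi|_\pi$ be the distance from $\varphi$ to $\pi\mathbb Z$. We use $q_{k+2}\ge2q_k$ and the following facts, valid for $k\ge1$.

- **(F1)** $|q_k\theta|_\pi<\pi/q_{k+1}$, and $|h\theta|_\pi>\pi/(2q_{k+1})$ for integers $0<h<q_{k+1}$.
- **(F2)** For every $\varphi$, any $q_k$ consecutive integers include a $j$ with $|\varphi-j\theta|_\pi\le2\pi/q_k$.
- **(F3)** If $h$ is a positive integer and $|h\theta|_\pi\le\pi/(2q_k)$, then $|h\theta|_\pi\le\pi h/(q_kq_{k+1})$.

Fact (F1) is classical [10]. It shows that $\theta$ differs by some $|e|<\pi/(q_kq_{k+1})$ from $\pi$ times a reduced fraction with denominator $q_k$. This gives (F2), and it gives (F3) when $q_k$ divides $h$. For other $h$ we have $\pi/q_k\le|h\theta|_\pi+h|e|$, and (F3) follows again.

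Let $\mathcal R_\alpha$ denote rotation by $\alpha$. We may take $A_c=\mathcal R_\theta$, and then $\|\cdot\|_*=\|\cdot\|$. By Theorem 2, $T\le N/8$. Also, as $i\to\infty$ with $N\ge i$,
$$\xi_i=(N-i)z_N+o(1),\qquad N\|z_N\|\le1+o(1). \tag{11}$$
To see this, apply Lemma 3 with $t=\lfloor\sqrt i\rfloor$, and write $\bar\xi_j=(N-j)\bar z$. At $j=\lceil N/2\rceil$ we have $\xi_j=(N-j)z_N$. Hence $N(z_N-\bar z)=o(1)$, which gives (11).

Choose a unit vector $\zeta$ with $z_N=\|z_N\|\zeta$, and let $\zeta^\perp=\mathcal R_{\pi/2}\zeta$. Define $\alpha_i\in(-\pi/2,\pi/2]$, $\beta_i$, $d_i$ and $\tau_i$ by
$$\beta_i=\mathcal R_{\alpha_i}\zeta\in\{b_i,-b_i\},\qquad\xi_i=(1+d_i)\zeta+\tau_i\zeta^\perp .$$
Then $\alpha_i\equiv\alpha_0-i\theta\pmod\pi$.

The next lemma shows that $d_i$ behaves like a convex function stretched below the points $(i,\alpha_i^2/2)$ and touching them at the active indices. This is how the arithmetic of $\theta$ enters.

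**Lemma 4 (The obstacle).** Along active indices, $\alpha_i=o(1)$ as $i\to\infty$. There is a constant $t_0$ such that the following statements hold if $T\ge t_0$.

For $t_0\le i<N$,
$$\|z_i-w_i\zeta\|\le\tfrac1{10}w_i,\qquad\tfrac12w_i\le d_{i-1}-d_i\le2w_i, \tag{12}$$
$$d_i\lesssim\alpha_i^2+E_i. \tag{13}$$

For $t_0\le i\le T$, we have $d_i\ge-CE_i$.

For active $i\ge t_0$, we have $|\alpha_i|\le\frac1{10}$, $\ -u_ib_i=|u_i|\beta_i$, and
$$d_i\ge\tfrac16\alpha_i^2-CE_i,\qquad|d_i|+|\tau_i|\lesssim\alpha_i^2+E_i. \tag{14}$$

**Proof.** At an active index, Lemma 2(b) and (11) give
$$(1-i/N)\,N\|z_N\|\cos\alpha_i=1+o(1).$$
Therefore $\alpha_i=o(1)$ and $N\|z_N\|=1+o(1)$. For large active $i$, the sign of $s_i$ is that of $\langle b_i,\zeta\rangle$, so $-u_ib_i=|u_i|\beta_i$. Hence
$$z_i=z_N+\sum_{j\ge i}|u_j|\beta_j$$
for $i\ge t_0$, and (12) follows if $t_0$ is large.

By Lemma 2(b),
$$\langle\beta_i,\xi_i\rangle=(1+d_i)\cos\alpha_i+\tau_i\sin\alpha_i\le1+CE_i, \tag{15}$$
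and the left side is at least $1-CE_i$ at active $i\ge t_0$.

For $i\ge T$ we have $\tau_i=0$. In particular, $d_T\ge-CE_T$. For $t_0\le i\le T$, (12) now gives $d_i\ge-CE_i$ and
$$|\tau_i|\le\tfrac15(d_i-d_T)\le\tfrac15(d_i+CE_i).$$

Inequality (13) is trivial if $d_i\le0$ or $|\alpha_i|\ge1$. Otherwise $\cos\alpha_i\ge\frac12$, and (15) gives $(\frac12-\frac15)d_i\le\frac12\alpha_i^2+CE_i$.

At an active index, the lower bound for the left side of (15) gives $\frac13\alpha_i^2\le1-\cos\alpha_i\le2d_i+CE_i$. Together with (13) and the bound on $\tau_i$, this proves (14). $\square$

**Lemma 5 (Counting the active indices).** We have $\sigma_N\lesssim D_\theta(CN)+\log N$.

**Proof.** Let $L$ be a large constant, and put $S(j,t)=\sum_{j<i\le t}w_i$. Call $j\le T$ *regular* if $E_{j+L}\ge E_j/2$. Since $1/N\le E_j\lesssim1$, each residue class modulo $L$ contains $O(\log N)$ irregular indices. If $j$ is regular and $t\ge j+L$, then (6) gives
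$$S(j,t)\ge(L/2-C)E_j .$$
We fix $L$ so large that each error $O(E_j)$ below is at most $S(j,t)/4$.

Next fix a small $\eta>0$ with $2\eta<\min_{0<h<L}|h\theta|_\pi$. Distinct indices with $|\alpha_i|\le\eta$ are then at least $L$ apart. Increase $t_0$ so that $|\alpha_i|\le\eta$ at all active $i\ge t_0$. We may assume $T\ge t_0$. It suffices to count the regular active indices $i\ge t_0$ with $\alpha_i\ge0$, since negative angles are treated symmetrically.

Let $t<t'$ be two such indices, with angles $\alpha$ and $\alpha'$. By (12), and by (15) at both indices,
$$\begin{aligned}
\tfrac12S(t,t')-CE_t&\le\langle\beta_{t'}-\beta_t,\xi_{t'}\rangle\\
&=2\sin\tfrac{\alpha-\alpha'}2\Bigl[(1+d_{t'})\sin\tfrac{\alpha+\alpha'}2-\tau_{t'}\cos\tfrac{\alpha+\alpha'}2\Bigr]\\
&=\bigl(\tfrac12+O(\eta)\bigr)(\alpha^2-\alpha'^2)+O(E_t),
\end{aligned}$$
where the last line uses (14). Consequently,
$$\alpha^2-\alpha'^2\ge\tfrac14S(t,t')\ge\frac{t'-t}{4N}. \tag{16}$$
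So the angles in our list decrease strictly, and all but the last are at least $(4N)^{-1/2}$.

For a large constant $C_1\ge2\pi q_1$, say that an angle has *level* $k$ if it lies in $(C_1/q_{k+1},\,C_1/q_k]$. Only $O(\log N)$ levels occur. It remains to count consecutive members $t<t'$ of the list that have a common level $k$. Put $h=t'-t$, so that $\alpha-\alpha'=|h\theta|_\pi$.

*Case $h\ge q_{k+1}$.* By (F2), some $j\in[t,t')$ has $|\alpha_j|\le2\pi/q_{k+1}<\alpha'$. In particular, $t'-j\ge L$. If $j$ were regular, (12)–(14) would give
$$\tfrac16\alpha'^2\le d_{t'}+CE_j\le d_j-\tfrac12S(j,t')+CE_j\le C\alpha_j^2 .$$
This is impossible for large $C_1$. Hence $[t,t')$ contains an irregular index. These intervals are disjoint, so this case occurs $O(\log N)$ times over all levels.

*Case $h<q_{k+1}$.* By (F1), $\alpha-\alpha'>\pi/(2q_{k+1})$. This case therefore occurs $O(a_{k+1})$ times at level $k$. If also $\alpha-\alpha'\le\pi/(2q_k)$, then (16) and (F3) give
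$$\frac h{4N}\le\frac{2C_1}{q_k}\cdot\frac{\pi h}{q_kq_{k+1}},\qquad\text{that is,}\qquad q_k^2q_{k+1}\le8\pi C_1N .$$
At a level that violates this inequality, every step in this case lowers the angle by more than $\pi/(2q_k)$. Such a level has only $O(1)$ of these steps. Summing over the levels proves the lemma. $\square$

For the lower bound, we show that individual entries of the packet are small while their sum is large.

**Lemma 6 (Size of an entry).** For every $\varepsilon_1>0$ there is $a_*$ with the following property. If $q=q_k$ and $q'=q_{k+1}$ satisfy $q\ge a_*$ and $a_*q\le q'\le N/8$, then
$$|u_t|\lesssim\frac1{q\,q'^2}\qquad\text{for all }t\ge\varepsilon_1q'.$$

**Proof.** Take $a_*\ge t_0$ large. Let $\delta\equiv q\theta\pmod\pi$ with $|\delta|<\pi/q'$, and put $\Lambda_t=\sum_{|j-t|\le q}v_j$.

Let $t\ge2q$ be active. Up to sign, $\mathcal R_{\pm\delta}\beta_t$ equals $b_{t\mp q}$. Also $\|y_{t\mp q}-y_t\|\lesssim\Lambda_t$. We compare $|s_{t\mp q}|\le1$ with $|s_t|=1$, using the second formula of Lemma 2(b). This gives
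$$\langle\mathcal R_{\pm\delta}\beta_t,\ \xi_{t\mp q}-\xi_t\rangle\le\langle\beta_t-\mathcal R_{\pm\delta}\beta_t,\ \xi_t+y_t\rangle+C\Lambda_t. \tag{17}$$
With the upper signs, (12) yields $qw_t\lesssim|\delta|+\Lambda_t$.

Now add the two inequalities (17). Since $\mathcal R_\delta+\mathcal R_{-\delta}=2(\cos\delta)I$, the right sides sum to $O(\delta^2+\Lambda_t)$. By (5), the left sides sum to
$$\sum_{|j-t|<q}(q-|j-t|)\,|u_j|\,\langle\mathcal R_\delta\beta_t,\beta_j\rangle+O(|\delta|\,qw_t).$$
The inner products are at least $\frac12$ at active $j$. Therefore
$$\sum_{|j-t|\le q/2}|u_j|\lesssim\frac{\delta^2+\Lambda_t}q\qquad\text{for active }t\ge2q. \tag{18}$$

It remains to bound $\Lambda_t$. For any $t\ge2q$, let $G(t)=\sup_{i\ge t}\Lambda_i$, so that $G(t)\lesssim1$. By (18), the sum of $|u_j|$ over any interval of length $q/2$ in $[t,\infty)$ is $O((\delta^2+G(t))/q)$. For $i\ge t+2q$, we separate the entries before and after $t$ in the definition of $v$, and find
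$$\Lambda_i\lesssim\rho^qv_t+\sum_{l\ge t}\rho^{\max\{|l-i|-q,\,0\}}|u_l|\lesssim\frac{\delta^2+G(t)}q .$$
For large $q$, it follows that $G(t+2q)\le q^{-1/2}(\delta^2+G(t))$. Hence
$$G(2qm)\lesssim\delta^2+q^{-(m-1)/2},\qquad m\ge1 .$$
Take $m=\lfloor\varepsilon_1q'/(2q)\rfloor$. If $a_*$ is large, then $q^{-(m-1)/2}\le q^{-2}2^{5-m}\le q'^{-2}$. Thus $\Lambda_t\lesssim q'^{-2}$ for $t\ge\varepsilon_1q'$, and (18) completes the proof. $\square$

We now prescribe the direction $\zeta$. For every real $\theta$, the set of $\varphi$ with $\inf_{i\ge1}i\,|\varphi-i\theta|_\pi>0$ has Hausdorff dimension one [11, Corollary 1]. We may therefore fix $\zeta$, independently of $N$, so that
$$|\alpha_i|\ge\frac c{i+1}\qquad\text{for all }i\ge0. \tag{19}$$
Call the pair $(N,x)$ *aligned* if $\|x\|\le R$ and $z_N=\|z_N\|\zeta$ for this $\zeta$. Put $m_t=\min_{0\le j\le t}|\alpha_j|$. This is a fixed positive sequence that tends to zero.

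**Lemma 7 (The errors are negligible).** For every $\varepsilon>0$ there is $t_1\ge t_0$ such that every aligned pair satisfies $E_t\le\varepsilon m_t^2$ for $t_1\le t\le T$.

**Proof.** Fix $L$. We first claim that $m_{t-L}\le Cm_t$ for all large $t$, with $C$ independent of $L$. This is clear unless $m_t=|\alpha_i|$ for some $i\in(t-L,t]$. In that case, choose $k$ with $q_k\le i<q_{k+1}$. For large $t$ we have $q_k\ge L$. Then (F1) and (19) give
$$m_{t-L}\le|\alpha_{i-q_k}|\le|\alpha_i|+\frac\pi{i+1}\le C|\alpha_i| ,$$
as claimed.

Let $j=j(t)\le t-L$ attain the minimum $m_{t-L}$. Then $j(t)\to\infty$ and $|\alpha_j|=m_j\le Cm_t$. For large $t\le T$, (6) and Lemma 4 give
$$LE_t\le\sum_{j<i\le t}E_i\lesssim E_j+(d_j-d_t)\lesssim E_j+m_j^2 .$$

Let $\gamma_t$ be the supremum of $E_t/m_t^2$ over aligned pairs with $T\ge t$, or zero if there are none. It is finite by (6). We have shown that
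$$\gamma_t\le\frac CL\,(1+\gamma_{j(t)})$$
for all $t$ beyond a threshold depending on $L$. One choice $L\ge2C$ shows by induction that $\gamma$ is bounded. Since $L$ is arbitrary, it then follows that $\gamma_t\to0$. $\square$

**Lemma 8 (Choice of the state).** For every $t_1$ there is $t_2$ such that, for all large $N$, some aligned pair $(N,x)$ has an active index in $[t_1,t_2]$.

**Proof.** Let $r>0$ be small and $N\ge r^{-2}$. Consider the states $x=(z_0,0)$ with $\|z_0\|=r$. The function $\langle\zeta^\perp,z_N\rangle$ is continuous and odd on this circle, so it has a zero. Replacing $x$ by $-x$ if necessary, we obtain an aligned pair. By (2) and (3), $w_0\lesssim r$.

Put $\chi=1-\cos m_{t_1}>0$. By (11), there is a constant $t$, independent of $r$, such that $\xi_t$ lies within $\chi/4$ of the segment from $0$ to $\zeta$. Also $\|\xi_0-\xi_t\|\lesssim tr$. For small $r$, therefore,
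$$|\langle b_i,\xi_0\rangle|\le1-\chi/2\qquad\text{for }i<t_1 .$$

Suppose that $\sum_{i\ge t_1}|u_i|\le r^2$. Since $z_0=z_N-\sum_iu_ib_i$, Lemma 2(c) gives
$$\|U\|_1\le W_0\le(1-\chi/2)\|U\|_1+Cr^2 .$$
Hence $r\le\|U\|_1+\|z_N\|\lesssim r^2/\chi$, which is false for small $r$.

We fix such an $r$. Then $\sum_{i\ge t_1}|u_i|>r^2$, whereas $\sum_{i>t_2}|u_i|\lesssim1/t_2$ by (6). A large constant $t_2$ proves the lemma. $\square$

**Theorem 3 (Sparsity and continued fractions).** Suppose that Assumption 2 holds. For all $P>0$, $Q>0$, $\mu>0$ and $R>0$ there are $c,C>0$ such that, for all large $N$,
$$c\,D_\theta(cN)\le\sigma_N\le C\bigl(D_\theta(CN)+\log N\bigr).$$

**Proof.** The upper bound is Lemma 5. For the lower bound, fix a small $\varepsilon\in(0,1)$. Take $t_1$ from Lemma 7, and take $t_2$ and $x$ from Lemma 8. By (14),
$$d_t\ge\alpha_t^2/12\qquad\text{at all active }t\ge t_1. \tag{20}$$

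We first record a consequence. Suppose that $t\ge t_1$ is active, that $t\le h\le N\alpha_t^2/48$, and that $(t,2h]$ contains no active index. Then
$$d_h\ge\alpha_t^2/24. \tag{21}$$
Indeed, if there is a next active index, then $d$ is affine up to that index and positive there, so $d_h\ge d_t/2$. If there is none, (12) gives $d_h\ge d_t-2h/N$.

Let $c_0$ be a small constant. Consider any $k\ge k_0$ with $q_k^2q_{k+1}\le c_0N$, where $k_0$ is a large constant. Write $q=q_k$ and $q'=q_{k+1}$.

*Step 1: there is an active index in $[cq,4q]$.* Let $t\ge t_1$ be the last active index not exceeding $4q$. We may assume $t<q$. By (19), $\alpha_t^2\gtrsim q^{-2}$, so (21) applies with $h=2q$. By (F2), some $j\in[q,2q)$ has $|\alpha_j|\le2\pi/q$. Then (13) and Lemma 7 give
$$\alpha_t^2/24\le d_j\le C(q^{-2}+E_t)\le Cq^{-2}+C\varepsilon\alpha_t^2 .$$
For small $\varepsilon$, this gives $|\alpha_t|\lesssim1/q$. Hence $t\gtrsim q$ by (19).

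*Step 2: if $a_{k+1}$ exceeds a large constant $a_*$, there are at least $c\,a_{k+1}$ active indices in $[cq',4q']$.* Let $h=\lceil\varepsilon_1q'\rceil$, where $\varepsilon_1$ is a small constant. For $i\le2h$, reduce $i$ modulo $q$ and use (F1) and (19). This gives
$$|\alpha_i|\ge m_q-\frac{2h}q\cdot\frac\pi{q'}\gtrsim\frac1q .$$
It follows that
$$d_h\gtrsim q^{-2}.$$
If $(h,2h]$ contains an active index, this is a consequence of (20), since $d$ decreases. Otherwise, apply (21) to the last active index not exceeding $h$.

Next, $E_j\lesssim q'^{-2}+1/N$ for $j\ge2q'$. If $T\ge q'$, this follows from $E_{q'}\le m_{q'}^2$ and (F2). If $T<q'$, it follows from $E_j\le1/N+C\rho^{q'}$. Applying (13) and (F2) on $[2q',3q')$, we get
$$d_{3q'}\lesssim q'^{-2}+1/N\le(a_*^{-2}+c_0)\,q^{-2}.$$
For large $a_*$ and small $c_0$, (12) now gives
$$6q'w_h\ge d_h-d_{3q'}\gtrsim q^{-2}.$$

If $T\ge4q'$, then $d_{4q'}\ge0$ by (20), and so $\frac12q'w_{4q'}\le d_{3q'}$. If $T<4q'$, then $w_{4q'}=1/N$. In both cases, $w_{4q'}\lesssim(a_*^{-2}+c_0)/(q^2q')$. Therefore
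$$\sum_{h\le i<4q'}|u_i|=w_h-w_{4q'}\gtrsim\frac1{q^2q'} .$$
By Lemma 6, each term of this sum is $O(1/(qq'^2))$. So at least $c\,q'/q\ge c\,a_{k+1}$ of the terms are nonzero.

*Step 3: summation.* For each $k$ under consideration, Steps 1 and 2 give at least $c\,a_{k+1}$ active indices in $[cq_k,4q_k]\cup[cq_{k+1},4q_{k+1}]$. These sets have bounded overlap, since $q_{k+2}\ge2q_k$. Hence $\|U(x)\|_0\gtrsim D_\theta(c_0N)-C$. As $\|U(x)\|_0\ge1$, the additive constant can be absorbed. $\square$

Let $\nu=1+\limsup_k(\log q_{k+1}/\log q_k)\in[2,\infty]$ be the irrationality exponent of $\theta/\pi$.

**Corollary 1 (Growth rates).** Under Assumption 2, the following statements hold for all weights and all $R>0$.

(i) With the right side read as $1$ when $\nu=\infty$,
$$\limsup_{N\to\infty}\frac{\log\sigma_N}{\log N}=\frac{\nu-2}{\nu+1}.$$

(ii) If the partial quotients $a_k$ are bounded, then $\sigma_N\asymp\log N$.

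(iii) For almost every $\theta$ and every $\varepsilon>0$,
$$\log N\,\log\log N\lesssim\sigma_N\lesssim\log N\,(\log\log N)^{1+\varepsilon}.$$

(iv) For every sequence $\varepsilon_N\to0$, there is $\theta$ such that $\sigma_N\ge\varepsilon_NN$ for infinitely many $N$.

**Proof.** The sum $D_\theta(N)$ has $O(\log N)$ terms, and $a_{k+1}\asymp q_{k+1}/q_k$. So the upper limit in (i) equals
$$\limsup_k\frac{\log(q_{k+1}/q_k)}{\log(q_k^2q_{k+1})}=\frac{\nu-2}{\nu+1}.$$

If $\log q_k\asymp k$, then $D_\theta(N)$ has $K\asymp\log N$ terms. This proves (ii).

For almost every $\theta$, we have $\log q_k\asymp k$ and $a_k\le k(\log k)^{1+\varepsilon}$ for large $k$ [10]. Also, for almost every $\theta$, by [12],
$$\sum_{k\le K}a_k=(1+o(1))\,K\log_2K+\lambda_K\max_{k\le K}a_k,\qquad\lambda_K\in[0,1].$$
These facts give (iii).

For (iv), put $N_k=q_k^3q_{k+1}$, and choose each $a_{k+1}$ so large that $\varepsilon_{N_k}\le q_k^{-5}$. For large $k$, Theorem 3 gives
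$$\sigma_{N_k}\ge c\,a_{k+1}\ge\frac{cN_k}{2q_k^4}\ge\varepsilon_{N_k}N_k.\qquad\square$$

**Remark 1.** If $\nu<\infty$, the term $\log N$ in Theorem 3 can be dropped. Indeed, let $K$ be the first index omitted from $D_\theta(N)$. Then $D_\theta(N)\ge\sum_{k\le K}\log(1+a_k)\ge\log q_K\gtrsim\log N$. For $\nu=\infty$ we have not determined whether this term is needed. $\square$

## 6. Design Examples

The first example shows that the logarithm in Theorem 2 is attained. The second shows that semisimplicity cannot be dropped. In both, $\mu=2$.

**Example 1 (An integrator).** Let $A=\operatorname{diag}(1,0)$, $B=[1,1]^\top$ and $P=Q=I$. Then $s_i=\xi_i+u_i$, so (1) says that
$$u_i=-\operatorname{sgn}(\xi_i)\max\{|\xi_i|-1,0\}.$$
This function of $\xi_i$ is $1$-Lipschitz. With $u_N=0$, Lemma 2(a) gives $|u_i|\le|u_{i+1}|+|z_{i+1}|\lesssim w_{i+1}$.

Thus $w_i\le Cw_{i+1}$ at active indices, while $w_i=w_{i+1}$ at the others. Since $w_0\gtrsim|z_0|$ and $w_N=1/N$, we get $\sigma_N\gtrsim\log N$. Together with Theorem 2, this gives $\sigma_N\asymp\log N$.

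**Example 2 (Packets of positive density).** Let $m=401$, a prime congruent to $1$ modulo $4$. Let $\Omega_1$ and $\Omega_2$ be real orthogonal $200\times200$ matrices with simple eigenvalues $\exp(2\pi\sqrt{-1}\,l/m)$. Here $l$ runs over the quadratic residues for $\Omega_1$ and over the nonresidues for $\Omega_2$.

Let $g_j$ be a real unit vector with equal weight on all eigenvectors of $\Omega_j$, and put $f_j(i)=g_j^\top\Omega_j^ig_j$. Then $f_j(i)=1$ if $m$ divides $i$. Otherwise the quadratic Gauss sum gives $f_j(i)=(-1\pm\sqrt m)/(m-1)$, so that $|f_j(i)|<1/19$.

Consider the plant
$$X_{i+1}=\Omega_1(X_i+Y_i)+g_1u_i,\qquad Y_{i+1}=\Omega_1Y_i+g_1u_i,\qquad Z_{i+1}=\Omega_2Z_i+g_2u_i .$$
It is reachable by the Hautus test. Its eigenvalues are roots of unity, and its Jordan blocks have size at most two. Take $P=Q=\operatorname{diag}(I,\lambda I,I)$, where $\lambda+1=2m^2+(m^2-1)/6$. We claim that
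$$\sigma_N\ge N/802\qquad\text{for every }R>0\text{ and all large }N .$$

Let $F_i$ be a real sequence that is affine between consecutive multiples of $m$, and let $\gamma\in\mathbb R$. The input $u_i=F_{i+1}-2F_i+F_{i-1}$ generates the trajectory
$$X_i=F_i\,\Omega_1^{i-1}g_1,\quad Y_i=(F_i-F_{i-1})\,\Omega_1^{i-1}g_1,\quad Z_i=\Bigl(F_i-F_{i-1}+\frac\gamma N\Bigr)\Omega_2^{i-1}g_2 .$$
Along this trajectory, $s_i=f_1(i)(H_i-H_i')+f_2(i)H_i'$, where
$$H_i'=F_N-F_i+\gamma\Bigl(1-\frac iN\Bigr),\qquad H_i=H_i'+\lambda(F_N-F_i)+\sum_{j=i+1}^N(j-i)F_j .$$
In particular, $s_i=H_i$ at multiples of $m$.

Let $\Delta^2$ be the centred second difference with step $m$. At multiples $i$ of $m$ with $m\le i\le N-m$,
$$\Delta^2H_i=\sum_{|l|<m}(m-|l|)F_{i+l}-(\lambda+1)\Delta^2F_i=m^2(F_i-2\Delta^2F_i). \tag{22}$$

Put $K=\lfloor N/(2m)\rfloor$ and $F=-\epsilon\,mN^{-3}\Phi$. Here $\Phi$ is affine between multiples of $m$, with
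$$\Phi_{km}=2^{k-K}\quad(-1\le k\le K),\qquad\Phi_{km}=1+k-K\quad(k\ge K).$$
With $t=i/N$, comparison with an integral gives
$$H_i=\gamma(1-t)-\epsilon\Bigl[\frac{1-t}8-\frac1{48}+\frac{(t-\frac12)_+^3}6+O(1/N)\Bigr].$$
So the two linear equations $H_0=H_{Km}=1$ have a solution with $(\epsilon,\gamma)\to(48,6)$. For this solution,
$$H_i=1-8(t-\tfrac12)_+^3+o(1),\qquad H_i'=6(1-t)+o(1).$$

We now check (1). The nonzero inputs are exactly $u_{km}<0$ for $0\le k\le K$. By (22), $H_{km}$ is affine in $k$ for $0\le k\le K+1$ and concave throughout. Hence $s_{km}=1$ at the nonzero inputs, and $-o(1)\le s_{km}\le1$ at the other multiples of $m$. At all remaining indices, $|s_i|\le(13+o(1))/19<1$.

The input is therefore the optimal packet for its initial state, which has norm $O(1/N)$. It has $K+1>N/802$ nonzero entries, as claimed.

## 7. Conclusion

We have bounded the number of nonzero entries in the packets of $\ell^1/\ell^2$ PPC as the horizon grows. This number is bounded for plants without undamped modes, and it is a vanishing fraction of the packet when the undamped modes are semisimple. For one undamped oscillation of irrational frequency, its growth exponent is fixed by the arithmetic of the frequency. No fixed choice of $P$, $Q$ or $\mu$ changes that exponent.

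Our lower bounds concern the worst state in a ball, and they count exact nonzeros, many of which are small. The effect of quantization remains to be studied, as does the sharp rate for several incommensurate frequencies.
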